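# Quantum Polynomial Fitting on Arbitrary Sorted Points with Slack in the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantum algorithm that estimates how well a quantum state is fitted by polynomials of exponentially large degree, at a cost that involves no condition number. The $N$ sample points are arbitrary distinct $b$-bit integers, supplied in sorted order by an oracle. The algorithm uses $O(1/\delta^2)$ copies of the state and $\mathrm{poly}(b,1/\eta,1/\delta)$ gates and queries. Its output lies, up to error $\delta$, between the least-squares errors of the fits with $M$ and with $\lfloor(1+\eta)M\rfloor$ coefficients. We also show that the slack $\eta$ cannot be removed. At an exactly specified degree, $N^{1-o(1)}$ queries are needed in the worst case, even for points with $O(\log^3N)$ bits.

---

Polynomials have been fitted to data by least squares for two centuries [1]. The first thing one wants to know about such a fit is how large the degree must be before the error becomes small. The answer depends delicately on the sample points. A polynomial that is bounded at the points can be exponentially large between them, so a gap or a cluster in one place changes what can be fitted everywhere else.

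Wiebe, Braun and Lloyd [2], building on the linear-systems algorithm [3], showed that a quantum computer can assess a fit to exponentially many data without learning the fit parameters. Their method needs a sparse matrix of fit functions with a small condition number $\kappa$. Later solvers are faster but remain polynomial in $\kappa$ [4, 5]. Polynomial fitting meets neither requirement: a real Vandermonde matrix is dense, and its condition number is exponential in the degree [6]. The quality of a fit, however, depends only on the span of the fit functions. Is the condition number a real obstacle here?

For special points it is not. Efficient transforms are known for several classical families of orthogonal polynomials [7, 8], and the recent Hahn transforms [9] cover equally spaced points. These circuits rely on the algebraic structure of each family. Nonuniform Fourier and Chebyshev transforms [10] apply a matrix of sampled basis functions, but inverting that matrix by a general solver brings back its condition number. Classical methods for polynomial regression on arbitrary points take time at least linear in the number of points [11].

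We answer the question for all sorted sets of points. The condition number disappears if the degree may vary by a factor $1+\eta$. If the degree is fixed exactly, almost linearly many queries are needed. The algorithm uses the electrostatic description of discrete polynomial approximation [12] and Hermite's remainder formula [13]. Its main new step is a multiscale computation of the electrostatic potential near any one point from polynomially many queries.

*Polynomial fitting*— Let $X=\{x_1<\dots<x_N\}\subset\{0,\dots,2^b-1\}$ be the set of *nodes*. Fixed-point numbers reduce to this case by an affine change of variable. A *run* is a set of consecutive nodes. Let $V_M\subset\mathbb C^N$ consist of the restrictions to $X$ of polynomials of degree less than $M$, and let $P_M$ be its orthogonal projector. For a unit data vector $y$, the least-squares error is

$$E_M=\min_{\lambda\in\mathbb C^M}\sum_{i=1}^N\Big|\sum_{j=1}^{M}\lambda_jx_i^{j-1}-y_i\Big|^2=1-\|P_My\|^2 .$$

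Given $\eta,\delta\in(0,1]$, put $M_+=\lfloor(1+\eta)M\rfloor$. Our goal is a number $\tilde E$ with

$$E_{M_+}-\delta\le\tilde E\le E_M+\delta. \tag{1}$$

If $M_+\ge N$, then $\tilde E=0$ will do, so we assume $M_+<N$. We write "poly" for any quantity bounded by a fixed polynomial in $b$, $1/\eta$ and $1/\delta$.

We give three algorithms. The first replaces the global fit by independent low-degree fits on intervals, the second estimates the fit quality, and the third selects a degree. A lower bound follows them.

***1. Partitioning Algorithm***—

*Input*: $M,\eta,\delta$, an index $i$, and an integer shift drawn uniformly from the range specified below.

*Output*: An interval $I\ni x_i$, an integer $m_I\le\min(\text{poly},|X\cap I|)$, and a real polynomial $F_I$ in factored form. It has poly distinct zeros, all integers outside $I$, and $|\log|F_I||\le$ poly on $X\cap I$. For a fixed shift, the intervals are disjoint and the output depends on $i$ only through $I$.

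Let $Q_I$ project onto the restrictions to $X\cap I$ of $\{F_Iq:\deg q<m_I\}$, and let $Q=\bigoplus_IQ_I$. Then for every unit vector $y$, the average over the shift obeys

$$E_{M_+}-\delta/4\le1-\mathbb E\,\|Qy\|^2\le E_M+\delta/4. \tag{2}$$

*Computational Model*: An oracle returns $x_i$ given $i$. Given the shift, this algorithm is classical and deterministic.

*Complexity*: poly time and queries.

*Analysis of Algorithm*— The letters $c,C$ denote positive absolute constants that may change from line to line. We fix a large integer constant $K$, on which $c$ and $C$ do not depend, although $O(\cdot)$ may. We then set

$$\theta=\frac\eta8,\qquad\zeta=\frac{c_0\delta^2}{b},\qquad\mu=c_1\theta\zeta^2,\qquad\epsilon=c_2\theta\mu,\qquad\ell=\frac{C_3b}{\epsilon},\qquad\rho=2^{-b-2}.$$

Here $c_0,c_1,c_2$ are sufficiently small and $C_3$ is sufficiently large, chosen in that order. By increasing $b$ by $O(\log(2/\eta\delta))$, we may assume that $b$ exceeds a large constant, $\mu\ge2\rho$, and $2^{-b}\le\delta/16$.

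If $M<4\ell$, we output a single interval containing $X$, with $F_I=1$ and $m_I=M$. From now on $M\ge4\ell$.

*Potentials*— Let $k(z)=\log\max(|z|,\rho)$, and let $\Delta_x$ be the closed disc of radius $\rho$ about $x$. For $T\subset X$, write

$$k_T(z)=\sum_{s\in T}k(z-s),\qquad\omega_T(z)=\prod_{s\in T}(z-s).$$

A *potential* is a constant plus $\sum_an_ak(z-a)$, where $a\in X$ and the charges $n_a$ are positive integers of total at most $N$. It is harmonic outside the discs $\Delta_a$, nondecreasing in $|\mathrm{Im}\,z|$, and varies by at most $1$ on each $\Delta_x$ with $x\in X$.

We use two elementary facts.

First, a real linear combination of potentials is subharmonic outside the discs that carry negative net charge. If its total charge is nonpositive, it is bounded above near infinity. Unless it is constant, it then attains its maximum on those discs.

Second, potentials can be *coarsened*. Cut $T$ into groups of $g$ successive elements, the last possibly smaller, and move each group's charge to its first element. This changes $k_T$ by at most $Cgb$ at every $z\in\mathbb C$. Indeed, $a\mapsto k(z-a)$ is monotone on each side of $\mathrm{Re}\,z$ and has total variation at most $Cb$ on $[0,2^b]$.

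For the analysis only, let $S_-$ and $S_+$ maximize $\prod_{s<s'}|s-s'|$ among subsets of $X$ of sizes $M$ and $M_+$. These are Fekete sets. Write $\omega_\pm=\omega_{S_\pm}$ and

$$u_\pm=k_{S_\pm}-\min_{s\in S_\pm}\log|\omega_\pm'(s)| .$$

Exchanging $s\in S_\pm$ for a node $x\notin S_\pm$ cannot increase the product, so $|\omega_\pm(x)|\le|x-s|\,|\omega_\pm'(s)|$. Also $u_\pm\ge\log\rho$ on $S_\pm$. With the minimum principle, these give

$$u_\pm\ge-Cb\ \text{ on }\mathbb C,\qquad u_\pm\le Cb\ \text{ on }\Delta_x\text{ for }x\in X\setminus S_\pm. \tag{3}$$

*Profiles*— Let $J$ be the least integer with $K^J\ge2^b$. Draw the shift $r$ uniformly from $\{0,\dots,K^J-1\}$. The root interval $[-r-\frac12,\,K^{J+1}-r-\frac12]$ contains $X$. Repeated division into $K$ equal parts, down to length $1$, gives a tree of depth at most $b+1$. All endpoints are half-integers. Random shifts of this kind are familiar from geometric algorithms [14].

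For an interval $I$ of length $L$, centre $x_I$ and depth $j$, let $D_I$ be the closed disc of radius $4L$ about $x_I$. Put

$$z_I=x_I+\mathrm iL,\qquad t=\theta\Big(1-\frac{j}{2b+2}\Big)\in[\theta/2,\theta].$$

A *profile* for $I$ consists of a run $W\supset X\cap D_I$, a set $S\subset W$, a potential $v=\Phi+k_S$ in which $\Phi$ has no charges in $W$, and a number $d\ge\ell/K^2$. With $\gamma=\epsilon d$, we require:

1. $d\le v(z_I)\le2d$ and $|S|=O(d)$.
2. $v\ge-\gamma$ on $S$, and $v\le\gamma$ on $W\setminus S$.
3. On $D_I$, we have $u_-\le(1-t)v+\gamma$ and $(1+t)v\le u_++\gamma$.

The set $S$ may be exponentially large, and is stored as a union of runs. Note that $\gamma\ge C_3b/K^2$, which is as large a multiple of $b$ as we please.

Condition 3 and (3) give $v\ge-4\gamma$ on $D_I$. Thus $v+4\gamma$ is nonnegative and harmonic on the part of $D_I$ with $\mathrm{Im}\,z>\rho$. For $|x-x_I|\le2L$, Harnack's inequality shows that its values at $x+\mathrm iL$ and $x+2\mathrm iL$ lie between $cd$ and $Cd$. Apply it once more in the disc of radius $L-\rho$ about $x+\mathrm iL$, and use monotonicity in $|\mathrm{Im}\,z|$. For $|\mathrm{Re}\,z-x_I|\le2L$ and $|\mathrm{Im}\,z|\le2L$, we obtain

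$$-4\gamma\le v(z)\le Cd,\qquad v(z)\ge cd\,\frac{|\mathrm{Im}\,z|}{L}-4\gamma\quad\text{if }|\mathrm{Im}\,z|\ge2\rho. \tag{4}$$

For $x\in I$, every point of $S$ within distance $L$ of $x$ contributes at least $\frac12\log\frac52$ to $v(x+2\mathrm iL)-v(x+\mathrm iL)$. No charge contributes negatively. Hence there are at most $Cd$ such points.

Profiles are built with the following *rebalancing* routine, proved in Appendix A. Suppose that $\Phi$ has poly distinct charges, all outside a run $W$, and varies by $O(db)$ on $W$. Let $S\subset W$ be a union of poly runs with $|S|=O(d)$, and let $g\ge1$ be an integer with $d/g\le$ poly. In poly time we can find $S'\subset W$ with $|S'|=|S|$ such that $w=\Phi+k_{S'}$ satisfies

$$\alpha:=\max_{W\setminus S'}w\ \le\ \beta+Cgb,\qquad\text{where }\beta:=\min_{S'}w. \tag{5}$$

The routine also finds $\alpha$ and $\beta$ to within $Cgb$. An empty maximum is $-\infty$ and an empty minimum is $+\infty$.

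*Preparing the root*— Let $M_0=\lceil M/(1-\theta)\rceil$. Since $M\ge4\ell$, we have $(1+\theta)M_0\le M_+$. Rebalance the first $M_0$ nodes with $W=X$, $\Phi=0$ and $g=\lfloor\epsilon M/(K^2b)\rfloor$. Call the result $S$, and obtain $v$ by subtracting the computed $\alpha$ from $k_S$. Then $v\ge-Cgb$ on $S$ and $v\le Cgb$ on $X\setminus S$.

Both $u_--(1-\theta)v$ and $(1+\theta)v-u_+$ have nonpositive total charge. Their negative charges lie on $S\setminus S_-$ and $S_+\setminus S$, respectively. On the corresponding discs they are at most $Cgb$, by (3), so the same bound holds everywhere.

For $s\in S$, each charge contributes at least $\log K$ to $v(z_I)-v(s)$. Hence $v(z_I)\ge M/2$. We evaluate $v(z_I)$ by coarsening and choose $d$ as in condition 1. Then $d\ge M/4\ge\ell$ and $Cgb\le\epsilon d$, so this is a profile.

*Descending one level*— Suppose that $I$ has a profile with $d\ge\ell$ and $L>1$, and let $I'$ be a child of $I$. Let $D\subset D_I$ be the closed disc of radius $L$ about $x_{I'}$. Set

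$$W'=X\cap D,\qquad g=\lfloor\gamma/(K^2b)\rfloor\ge1.$$

Coarsen $k_{S\setminus W'}$ and add it to $\Phi$, obtaining $\Phi'$. Then rebalance $S\cap W'$ inside $W'$, obtaining $S'$ and $w=\Phi'+k_{S'}$. The hypotheses of the routine follow from (4) and the bound $|S\cap W'|\le Cd$.

We first show that this changes the potential very little. The function $G=k_{S'}-k_{S\cap W'}$ vanishes at infinity and differs from $w-v$ by at most $Cgb$. If $G\not\equiv0$, it attains its maximum on a disc $\Delta_s$ with $s\in(S\cap W')\setminus S'$. It attains its minimum on a disc $\Delta_{s'}$ with $s'\in S'\setminus S$. By (5) and condition 2,

$$G(s)-G(s')\le[w(s)-w(s')]-[v(s)-v(s')]+Cgb\le C\gamma .$$

Therefore $|w-v|\le C\gamma$ on all of $\mathbb C$.

Next, $\alpha\le C\gamma$. For $x\in W'\setminus S'$ with $x\notin S$, the bound $w(x)\le C\gamma$ follows from condition 2. If instead $x\in S$, some $s'\in S'\setminus S$ exists, and $w(x)\le w(s')+Cgb\le C\gamma$. Symmetrically, $\beta\ge-C\gamma$.

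Using the computed values, subtract $\alpha$ from $w$ if $\alpha>0$. Otherwise subtract $\beta$ if $\beta<0$, and otherwise subtract nothing. The resulting potential $v'$ satisfies

$$|v'-v|\le C\gamma\ \text{ on }\mathbb C,\qquad v'\ge-\frac{C\gamma}{K^2}\ \text{ on }S',\qquad v'\le\frac{C\gamma}{K^2}\ \text{ on }W'\setminus S'. \tag{6}$$

We now recover condition 3 with a smaller error, by giving up a little of $t$. The argument is related to harmonic-measure estimates in slit domains [15]. Let $\tau=\theta/(2b+2)$ and $t'=t-\tau$. Let $H$ be either of

$$u_--(1-t')v',\qquad(1+t')v'-u_+ .$$

Condition 3 and (6) give $H\le C\gamma-\tau v'$ on $D$. Consider the harmonic barrier

$$B(z)=\mathrm{Re}\,(z-x_{I'})^2/L^2 .$$

On the part of $\partial D$ with $|\mathrm{Im}\,z|\le L/2$, we have $B\ge\frac12$ and $H\le C\gamma$. Thus $H\le A\gamma B$ there, for an absolute constant $A$. On the rest of $\partial D$, (4) gives $H\le C\gamma-c\tau d$. This is at most $-A\gamma$ because $\epsilon/\tau$ is small, and $B\ge-1$. Hence $H-A\gamma B\le0$ on all of $\partial D$.

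Inside $D$, the negative charges of $H$ lie on $S'\setminus S_-$ in the first case and on $(S_+\cap W')\setminus S'$ in the second. On their discs, (3) and (6) give $H\le C\gamma/K^2$, while $B\ge-1/K^2$. The maximum principle now gives $H\le A\gamma B+C\gamma/K^2$ on $D$. Since $|B|\le16/K^2$ on $D_{I'}$,

$$H\le C\gamma/K^2\quad\text{on }D_{I'}. \tag{7}$$

Finally, (4) and (6) give $v'(z_{I'})\ge cd/K$. Evaluate this number to within $Cgb$ and choose $d'$ as in condition 1. Then $d'\ge cd/K\ge\ell/K^2$ and $|S'|\le Cd=O(d')$. For large $K$,

$$\epsilon d'\ge c\gamma/K\ge C\gamma/K^2 .$$

So (6) and (7) make $(W',S',v',d')$ a profile for $I'$. The errors have shrunk quadratically in $K$, whereas the potential has shrunk at most linearly.

Each level adds $O(b/\epsilon)$ charges to $\Phi$. It adds a number of runs to $S$ that is polynomial in $b/\epsilon$ and the number of charges. The whole descent therefore takes poly time.

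*Defining the local fits*— We descend towards $x_i$ and stop when $d<\ell$ or $L=1$. The interval reached is a *leaf*.

If $L=1$ and $d\ge\ell$, we call the leaf *saturated* and output $F_I=1$ and $m_I=1$.

Otherwise $|S|=O(\ell)$, so $v$ is known explicitly. Let $\Omega$ be a real polynomial whose zeros are the charges of $v$, with multiplicity, scaled so that $\log|\Omega|=v$ outside the discs $\Delta_a$. Its zeros in $I$ are simple and form the set $S_I=S\cap I$. We output

$$m_I=|S_I|,\qquad F_I=\Omega/\omega_{S_I}.$$

By (4), $|\log|F_I||\le C\ell b$ on $X\cap I$. The space $\{F_Iq:\deg q<m_I\}$ has the Lagrange basis

$$f_s(z)=\frac{\Omega(z)}{(z-s)\,\Omega'(s)},\qquad s\in S_I.$$

Condition 2 gives $|\Omega'(s)|\ge e^{-\gamma}$ for $s\in S_I$, and $|\Omega(x)|\le e^\gamma$ for $x\in X\cap I$.

*Comparing local and global fits*— Consider a leaf that is not saturated. Let $I^\circ$ be $I$ with length $\zeta L$ removed from each end. Define the entire function

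$$\chi(z)=\frac{\sqrt d}{\zeta L\sqrt\pi}\int_{I^\circ}\exp\Big(-\frac{d\,(z-u)^2}{\zeta^2L^2}\Big)\,\mathrm du .$$

It is used only in the analysis. On the real line $0\le\chi\le1$. At points of $I$ at least $2\zeta L$ from both ends, $1-\chi\le e^{-d}$. In the plane,

$$\log|\chi(z)|\le d\,\frac{(\mathrm{Im}\,z)^2-\mathrm{dist}(\mathrm{Re}\,z,I^\circ)^2}{\zeta^2L^2}.$$

Let $\Gamma$ be the positively oriented boundary of the rectangle $I\times[-\mu L,\mu L]$. It stays at distance at least $2\rho$ from $X$. On its horizontal sides, $\log|\chi|\le c_1\theta\mu d$, and (4) gives $tv\ge c\theta\mu d-\gamma$. On its vertical sides, $\log|\chi|\le c_1\theta\mu d-d$ and $tv\ge-\gamma$. Our choice of $c_1$ and $c_2$ therefore ensures

$$|\chi|\,e^{-tv}\le e^{-10\gamma}\quad\text{on }\Gamma. \tag{8}$$

First let $p$ have degree less than $M$ and norm at most $1$ on $X$. Lagrange interpolation on $S_-$ and condition 3 give $|p|\le e^{u_-+Cb}\le e^{(1-t)v+\gamma+Cb}$ on $\Gamma$. For $x\in X\cap I$, the residue theorem gives

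$$\chi(x)p(x)-\sum_{s\in S_I}\chi(s)p(s)f_s(x)=\frac{\Omega(x)}{2\pi\mathrm i}\oint_\Gamma\frac{\chi(z)p(z)}{\Omega(z)(z-x)}\,\mathrm dz .$$

By (8), the right side has modulus at most $e^{Cb-8\gamma}\le2^{-3b}$. So $\chi p$ is within $2^{-3b}$ of the local space at every node of $I$.

Conversely, let $f=\sum_sf(s)f_s$ have norm at most $1$ on $X\cap I$. Then $|f|\le e^{v+\gamma+Cb}$ on $\Gamma$. The function

$$\pi_f(x)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\chi(z)f(z)}{z-x}\Big(1-\frac{\omega_+(x)}{\omega_+(z)}\Big)\mathrm dz$$

is a polynomial of degree less than $M_+$. At a node $x$, the first term of the integral equals $\chi(x)f(x)$ if $x\in I$, and $0$ otherwise. For the second term, (3) and condition 3 give

$$|\omega_+(x)/\omega_+(z)|\le e^{Cb-u_+(z)}\le e^{Cb+\gamma-(1+t)v(z)} .$$

By (8), this term is also at most $2^{-3b}$. So $\chi f$, extended by zero outside $I$, is within $2^{-3b}$ of $\pi_f\in V_{M_+}$ at every node.

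On a saturated leaf with node $x$, set $\chi=1$. The first conclusion is then trivial. For the second, condition 3 gives $u_+(x+\mathrm i)\ge d/2$. Also

$$u_+(x+\mathrm i)-u_+(x)\le\log(1/\rho)+\sum_{n\ge1}\log(1+n^{-2})\le Cb .$$

By (3), $x$ must lie in $S_+$. Its Lagrange polynomial on $S_+$ is at most $e^{Cb-d/2}\le2^{-3b}$ in modulus at every other node, as required.

*Combining the leaves*— Regard $\chi$, defined leaf by leaf, as a diagonal operator on $\mathbb C^N$. At most $N\le2^b$ leaves contain nodes, so the pointwise bounds imply

$$\|(1-Q)\chi P_M\|\le2^{-b},\qquad\|(1-P_{M_+})\chi Q\|\le2^{-b}.$$

Take adjoints and put $\nu=\|(1-\chi)y\|$. Then

$$\|P_My\|\le\nu+\|P_M\chi y\|\le\nu+2^{-b}+\|Qy\|,$$

$$\|Qy\|\le\nu+\|Q\chi y\|\le\nu+2^{-b}+\|P_{M_+}y\|.$$

At each level below the root, a fixed node occupies a uniformly random integer position in its interval. It is closer than $2\zeta L$ to an end with probability at most $8\zeta$. A union bound over levels gives

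$$\mathbb E\,\nu^2\le8(b+1)\zeta+2^{-2b}.$$

After the choice of $c_0$ and a further constant increase of $b$, this yields $\mathbb E\,\nu\le\delta/16$. Since $a^2-a'^2\le2\max(a-a',0)$ for $a,a'\in[0,1]$, inequality (2) follows.

***2. Estimating Fit Quality***— The partition is the same for every index in a given leaf, so it can be used to measure a state in superposition.

*Input*: $M,\eta,\delta$ and copies of $|y\rangle=\sum_iy_i|i\rangle$.

*Output*: A number $\tilde E$ that satisfies (1) with probability at least $2/3$.

*Computational Model*: A quantum computer with the oracle $|i,z\rangle\mapsto|i,z\oplus x_i\rangle$. No circuit preparing $|y\rangle$ is needed.

*Complexity*: $O(1/\delta^2)$ copies, used one at a time, and $\mathrm{poly}(b,1/\eta,1/\delta)$ gates and queries.

*Algorithm*— Draw a shift. Run algorithm 1 reversibly on the index register, copy out the endpoints of $I$, uncompute, and measure the endpoints. This projects $|y\rangle$ onto one block $X\cap I$ and preserves the coherence within it.

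The interval is now classical information. Recompute $F_I$ and $m_I$, and measure $Q_I$ with error at most $\delta/4$, using Appendix B. The total acceptance probability is within $\delta/4$ of $\mathbb E\|Qy\|^2$.

Repeat $O(1/\delta^2)$ times with fresh shifts, and output the fraction of rejections. With probability at least $2/3$ the statistical error is at most $\delta/2$. Inequality (2) then gives (1).

The method has limitations. The nodes must be real, distinct and sorted. The polynomial in the running time has high degree, which we have not tried to reduce. The algorithm reports the quality of the fit and does not return the coefficients.

***3. Learning the Degree***— Algorithm 2 also finds, up to the same slack, the smallest model that reaches a prescribed accuracy.

*Input*: As for algorithm 2, with a target error $E^*\in[0,1]$ in place of $M$. Let $M^*$ be the least $M\ge1$ with $E_M\le E^*$.

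*Output*: With probability at least $2/3$, an integer $\hat M\le(1+\eta)M^*$ with $E_{\hat M}\le E^*+\delta$.

*Complexity*: poly copies, gates and queries.

*Algorithm*— Start at $M=1$ and iterate $M\mapsto\max(M+1,\lfloor(1+\eta/4)M\rfloor)$. This reaches $N$ in $O(b/\eta)$ steps. At each value, run algorithm 2 with parameters $\eta/4$ and $\delta/2$, taking medians so that all estimates are valid with probability at least $2/3$. Stop when $\tilde E\le E^*+\delta/2$, and output $\hat M=\lfloor(1+\eta/4)M\rfloor$.

The lower bound in (1) gives $E_{\hat M}\le E^*+\delta$. The upper bound forces a stop no later than the first $M\ge M^*$, which is at most $(1+\eta/4)M^*$. Hence $\hat M\le(1+\eta/4)^2M^*\le(1+\eta)M^*$.

***4. The Cost of an Exact Degree***— We now show that the slack is necessary.

*Input*: The oracle for $N$ sorted nodes with $b=O(\log^3N)$, the value $M=3N/4$, and a known basis vector $y$.

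*Output*: An estimate of $E_M$ within $1/5$, with probability at least $2/3$.

*Query Complexity*: For infinitely many $N$, every quantum algorithm makes at least $N^{1-O(1/\log\log N)}$ queries in the worst case.

*Analysis*— Let $q$ be a large odd integer and $n=q^q$. Call $\sigma\in\{\pm1\}^n$ *admissible* if every aligned block of length $q^j$, for $0\le j\le q$, has sum $\pm1$. Every prefix is a union of at most $q^2$ such blocks, so all prefix sums have modulus at most $q^2$. Recursive strings of this kind were used to prove lower bounds for Dyck languages [16].

Relate two admissible strings with opposite totals if they differ in exactly one position. To find such a position, descend through the blocks, each time choosing one of the $(q+1)/2$ sub-blocks whose sum equals the total. Every string thus has $R=((q+1)/2)^q$ relatives, and at most one of them differs from it at any given position. Ambainis's theorem [17] states that under these conditions, distinguishing the two classes takes $\Omega(R)$ queries. Finding the total therefore takes $\Omega(n/2^q)$ queries.

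Let $\xi_0<\dots<\xi_n$ be the zeros of the Chebyshev polynomial $T_{n+1}$, rounded to multiples of the largest power of two below $n^{-4}$. Their gaps are at least $c/n^2$. Since $|T_{n+1}'(\cos\phi)|=(n+1)/\sin\phi$ at its zeros, the products $\prod_{j\ne i}|\xi_i-\xi_j|$ agree within a factor $Cn$. Rounding changes them only by bounded factors.

Let $A=\{j:\sigma_j=1\}$ and

$$\Pi_i=\prod_{j\ne i}|\xi_i-\xi_j|\prod_{j\in A\setminus\{i\}}|\xi_i-\xi_j| .$$

The sequence $\log|\xi_i-\xi_j|$, with its $i$th term set to zero, has maximum modulus and total variation $O(\log n)$. Write $1_A(j)=(1+\sigma_j)/2$ and sum by parts. This shows that the $\Pi_i$ agree within a factor $\Lambda=\exp(O(q^2\log n))$.

Choose a power of two $\lambda=\exp(-Cq^2\log n)$, up to a factor of two, with $C$ so large that $\lambda\le n^{-4}$ and $n\lambda\Lambda\to0$. The nodes are the points $\xi_j$ and one partner for each:

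- $\xi_0+\lambda^2$ for $j=0$;
- $\xi_j+\lambda$ for $j\in A$;
- $\xi_j+\lambda^3$ for the remaining $j$.

There are $N=2n+2$ nodes. After rescaling they are integers with $O(\log^3N)$ bits, and a node query costs $O(1)$ queries to $\sigma$. Replacing points by their partners changes each $\Pi_i$ by a bounded factor. Let $y$ be the basis vector at $\xi_0+\lambda^2$, and let

$$T=\{\xi_0,\dots,\xi_n\}\cup\{\xi_j+\lambda:j\in A\}.$$

If the total is $-1$, then $|T|=M-1$, so $\omega_T\in V_M$. This polynomial vanishes on $T$. Its modulus is $\Theta(\lambda^2\Pi_0)$ at $\xi_0+\lambda^2$ and $\Theta(\lambda^3\Pi_j)$ at each remaining node. Hence $E_M=O(n\lambda^2\Lambda^2)=o(1)$.

If the total is $+1$, then $T'=T\cup\{\xi_0+\lambda^2\}$ has $M+1$ elements. Define $r(x)=1/\omega_{T'}'(x)$ on $T'$, and $r(x)=0$ elsewhere. This is a divided difference of order $M$, so $r\perp V_M$. Its entries at $\xi_0$ and $\xi_0+\lambda^2$ have modulus $\Theta(1/(\lambda^2\Pi_0))$, and their moduli have ratio $1+o(1)$. Every other entry is $O(1/(\lambda\Pi_j))$ for the corresponding $j$. Hence

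$$E_M\ge|\langle r,y\rangle|^2/\|r\|^2=\tfrac12-o(1).$$

An estimate within $1/5$ thus reveals the total, and $n/2^q=N^{1-O(1/\log\log N)}$ proves the claim.

Taking $\eta=1/N$ makes $M_+=M$. So no algorithm can achieve (1) at $\delta=1/5$ with $\mathrm{poly}(b)\,\eta^{-a}$ queries for a constant $a<1$. The bound also shows that the exact transforms for equally spaced points [9] have no polylogarithmic-query extension to arbitrary sorted points.

*Remark*: The partition is useful for classical data too. Suppose that we can read entries of $y$ and sample $i$ with probability $|y_i|^2$, as in [18]. Let $\tilde Q$ be the real block-diagonal projector given by Appendix B. Draw $i$, and output $0$ if $\tilde Q_{ii}=0$. Otherwise draw $j$ with probability $\tilde Q_{ij}^2/\tilde Q_{ii}$ and output $\tilde Q_{ii}y_j/(\tilde Q_{ij}y_i)$. The mean is $\langle y,\tilde Qy\rangle$, and the second moment is at most $\sum_Im_I\|y|_I\|^2\le$ poly. So (1) can be achieved classically in poly time with this access. Algorithm 2 is needed when the data are available only as copies of a quantum state.

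## Appendix A: Rebalancing

We prove (5) by exchanging nodes in batches. Write $v=\Phi+k_S$ for the current potential.

In each round, coarsen $k_S$ in groups of $g$. The resulting potential has poly distinct charges, is within $Cgb$ of $v$, and varies by $O(db)$ on $W$. On the integers strictly between successive charges, and beyond the outermost ones, it is concave. Treat the charges as one-node runs, and bisect first on the sign of the derivative and then on the values. This splits $W$ into poly runs on each of which the coarsened potential varies by at most $gb$. We obtain a step function $\psi$ with $|\psi-v|\le Cgb$ on $W$.

List $W\setminus S$ in decreasing order of $\psi$ and $S$ in increasing order, breaking ties by index. Pair the two lists term by term. Exchange the leading pairs $(x,s)$ for which $\psi(x)-\psi(s)>A'gb$, where $A'$ is a large absolute constant, but exchange at most $g$ pairs. These operations are performed on whole runs. If $g$ pairs were exchanged, begin another round. Otherwise stop.

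At the stop, the ordering gives $\psi(x)-\psi(s)\le A'gb$ for all $x\in W\setminus S'$ and $s\in S'$. The last exchange changed the potential by at most $Cgb$. This proves (5), and $\psi$ supplies the estimates of $\alpha$ and $\beta$.

To count the rounds, consider

$$\mathcal E(S)=\sum_{s\in S}\Phi(s)+\frac12\sum_{s,s'\in S}k(s-s').$$

Since $|k|\le Cb$ on differences of nodes, an exchange of $g$ pairs $(x,s)$ increases $\mathcal E$ by at least

$$\sum_{(x,s)}\big(v(x)-v(s)\big)-Cg^2b\ \ge\ (A'-C)g^2b\ \ge\ g^2b.$$

On subsets of the given size, $\mathcal E$ varies by $O(d^2b)$. There are therefore $O(d^2/g^2)$ rounds.

A round adds to the description of $S$ only the endpoints of the steps of $\psi$ and at most two further cuts. The description thus grows additively, as was used in algorithm 1.

## Appendix B: Measuring a Local Fit

Write $F=F_I$ and $m=m_I$, and take all norms over $X\cap I$. The case $m=0$ is trivial. Let $\tau$ be a small constant multiple of $\delta/m$. We approximate $Q_I$ by the projector onto a span of step functions.

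First consider one function $f=Fq\ne0$, where $q$ has rational coefficients of poly bit length. If $F$ has zeros $a$ with multiplicities $n_a$, the critical points of $f$ in $I$ are the zeros of

$$q'+q\sum_a\frac{n_a}{x-a}.$$

The numerator of this expression has poly degree and bit length. Real-root isolation therefore splits $X\cap I$ into poly runs on which $f$ is monotone and has constant sign. Values of $f$ can be computed to poly significant bits through $\log|F|$. Bisect at the levels $(1+\tau)^{-r}\max|f|$, down to $\tau\max|f|/\sqrt N$. This gives a step function $\tilde f$ with poly steps and $\|f-\tilde f\|\le C\tau\|f\|$.

Next we find a well-conditioned basis by the volume-doubling method used for barycentric spanners [19]. For a basis $f_1,\dots,f_m$, consider its volume divided by $\prod_j\|f_j\|$. This ratio is at most $1$. For the initial basis $f_j=Fx^{j-1}$ it is at least $e^{-\text{poly}}$, because an $m\times m$ minor is a nonzero integer times a product of $m$ values of $F$.

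Let $Y$ have columns $f_j/\|f_j\|$, and let $\tilde Y$ have columns $\tilde f_j/\|\tilde f_j\|$. Then $\|Y-\tilde Y\|\le C\tau\sqrt m$. The Gram matrix of $\tilde Y$ is computable from the lengths of the runs. We can therefore either certify that the least singular value of $\tilde Y$ is at least $1/(5\sqrt m)$, or find a real unit vector $e$ with $\|\tilde Ye\|\le1/(4\sqrt m)$.

In the second case, choose $j$ with $|e_j|\ge1/\sqrt m$, and replace $f_j$ by $\sum_re_rf_r/\|\tilde f_r\|$. The new vector has norm at most $1/(3\sqrt m)$. Its coefficient on $f_j/\|f_j\|$ has modulus at least $2/(3\sqrt m)$. The normalized volume thus at least doubles, so there are only poly replacements.

These inequalities survive rounding the coefficients to $O(\log(m/\tau))$ bits, provided we keep the basis vectors near unit norm by scaling with powers of two. The bit lengths then grow additively and remain poly.

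At termination, the projector $\tilde Q_I$ onto the columns of $\tilde Y$ satisfies

$$\|\tilde Q_I-Q_I\|\le C\tau m\le\delta/8.$$

All these columns are constant on the runs of a common partition into poly runs. To measure $\tilde Q_I$, compute which run contains the index and undo the preparation of the uniform superposition on that run. Reject if the position register is nonzero. Otherwise, measure the known projector on the poly-dimensional register that labels the runs. These steps take poly gates for a further error of at most $\delta/8$.

## References

[1] S. M. Stigler, Historia Math. **1**, 431 (1974).

[2] N. Wiebe, D. Braun and S. Lloyd, *Quantum Data-Fitting*, Phys. Rev. Lett. **109**, 050505 (2012); arXiv:1204.5242.

[3] A. W. Harrow, A. Hassidim and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[4] S. Chakraborty, A. Gilyén and S. Jeffery, arXiv:1804.01973.

[5] C. Bravo-Prieto, A. W. Harrow and R. Kothari, arXiv:2609.35660.

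[6] B. Beckermann, Numer. Math. **85**, 553 (2000).

[7] S. Jain, V. Iyer, R. D. Somma, N. Bao and S. Jordan, arXiv:2510.04929.

[8] A. Prakash, S. H. Sureshbabu, D. Herman and S. Chakrabarti, arXiv:2610.03581; T. Duong and N. Hosters, arXiv:2611.06651.

[9] *Efficient Quantum Hahn Transform*, arXiv:2612.12199; *Efficient Quantum Hahn and Jacobi Transforms via Clebsch-Gordan Coupling*, arXiv:2612.37284.

[10] C. Guan and A. Katiyar, arXiv:2609.40277.

[11] D. P. Woodruff, arXiv:1411.4357, Sec. 2.7; R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff and S. Zhou, arXiv:2203.07557.

[12] E. A. Rakhmanov, Sb. Math. **187**, 1213 (1996); P. D. Dragnev and E. B. Saff, J. Anal. Math. **72**, 223 (1997).

[13] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain* (AMS, 1935).

[14] S. Arora, J. ACM **45**, 753 (1998).

[15] M. Benedicks, Ark. Mat. **18**, 53 (1980).

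[16] A. Ambainis et al., *Quantum Lower and Upper Bounds for 2D-Grid and Dyck Language*, Proc. MFCS (2020).

[17] A. Ambainis, J. Comput. Syst. Sci. **64**, 750 (2002).

[18] E. Tang, Proc. 51st ACM STOC, 217 (2019).

[19] B. Awerbuch and R. Kleinberg, J. Comput. Syst. Sci. **74**, 97 (2008).
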